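# The possible limit laws of the empirical Mallows distance at the root-*n* rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat F_n$ be the empirical distribution of $n$ independent observations from a non-degenerate distribution $F$ on the line with finite variance, and let $d_2$ be the Mallows distance. We determine all laws that occur, for some $F$, as the limit of the uncentred statistic $nd_2^2(\hat F_n,F)$. They are the laws of the convergent series $\sum_j Z_j^2/\omega_j^2$, with $Z_j$ independent standard normal, for which $0<\omega_1<\omega_2<\cdots$ and some non-trivial absolutely convergent series $\sum_j c_j\cos\omega_jt$ vanishes near $t=0$. Each such law is attained by a population with a density, and we find the supremum of the ranges of the populations that attain it. The main step shows that a trace class Krein string with a non-zero absolutely continuous part is isospectral to a purely absolutely continuous one.

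**Keywords:** Beurling–Malliavin density, empirical process, goodness-of-fit, Krein string, Mallows distance, spectral gap, Wasserstein distance.

**Mathematics Subject Classification:** Primary 62E20; Secondary 34A55; 42A38; 62G30.

## 1 Introduction

Quadratic goodness-of-fit statistics typically converge to weighted sums of chi-squared variables, and much work has gone into computing the weights for particular models. This paper asks, for the Mallows (or $L_2$-Wasserstein) distance, which weights can occur at all.

**Definition 1.** *The Mallows distance between distribution functions $F$ and $G$ with finite variance is $d_2(F,G)=\|F^{-1}-G^{-1}\|_{L_2(0,1)}$. Write $\hat F_n$ for the empirical distribution of $n$ independent observations from $F$. A probability law is a* Mallows limit *if it is the limit in distribution of $nd_2^2(\hat F_n,F)$ for some non-degenerate $F$ with finite variance. We then say that $F$* attains *it.*

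Samworth and Johnson (2005) describe four asymptotic regimes for populations with a smooth density $f$. In the first, no centring is needed and

$$nd_2^2(\hat F_n,F)\xrightarrow{d}\int_0^1\frac{B^2(p)}{f(F^{-1}(p))^2}\,dp\overset{d}{=}\sum_{j\ge1}\frac{Z_j^2}{\omega_j^2},\tag{1.1}$$

where $B$ is a Brownian bridge and the $Z_j$ are independent standard normal variables. Related limit theorems are due to Mason (1984), del Barrio et al. (1999) and del Barrio, Giné and Utzet (2005). Bobkov and Ledoux (2019) identify the populations for which the left-hand side has bounded mean. All of these works pass from the population to the statistic. We know of no description of the set of limits.

The $\omega_j$ are the frequencies of a vibrating string with mass density $f(F^{-1}(p))^{-2}$; this reduction goes back to Anderson and Darling (1952). If arbitrary mass *measures* are allowed, then every strictly increasing positive sequence with $\sum\omega_j^{-2}<\infty$ occurs, by Krein's inverse theory in the form given by Eckhardt (2014). Populations, however, give only absolutely continuous masses, and that theory does not say when the reconstructed mass is absolutely continuous. Sufficient conditions come from the classical theory for regular coefficients (Pöschel and Trubowitz, 1987) and, for rough coefficients, from the theorem of Bessonov (2018) on sampling measures. Both require $\omega_{j+1}-\omega_j$ to be bounded, which turns out not to be necessary.

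The characterisation is Theorem 1, and its proof has four parts.

1. Section 2.1 identifies the Mallows limits with the spectra of absolutely continuous strings.
2. Section 2.2 shows that a spectrum belongs to a string with *some* absolutely continuous part exactly when a cosine series with those frequencies vanishes near the origin. These first two parts adapt known arguments.
3. Section 2.3 studies a Darboux transformation which preserves the spectrum and moves the population to the right. We show that singular mass in the population slows this movement.
4. Section 2.4 shows that many small transformations nevertheless move the population at asymptotically full speed, except near its upper endpoint. A category argument then removes the singular parts altogether.

Section 3 gives explicit criteria and an application to weighted Cramér–von Mises tests, and Section 4 contains some final remarks.

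## 2 Characterisation of the limit laws

Call $\omega=(\omega_j)_{j\geq1}$ a *frequency sequence* if $0<\omega_1<\omega_2<\cdots$ and $\sum\omega_j^{-2}<\infty$. The *range* of $F$ is $F^{-1}(1-)-F^{-1}(0+)\in[0,\infty]$.

**Definition 2.** *The gap radius $R(\omega)\in[0,\infty]$ is the supremum of those $T\ge0$ for which there is a non-zero real sequence $(c_j)$ with $\sum|c_j|<\infty$ and*

$$\sum_jc_j\cos\omega_jt=0\qquad\text{for }|t|\le T.\tag{2.1}$$

**Theorem 1.** *A law is a Mallows limit if and only if it is the law of $\sum_jZ_j^2/\omega_j^2$ for a frequency sequence with $R(\omega)>0$. In that case:*

*(i) it is attained by uncountably many absolutely continuous distributions, no two of which are translates;*

*(ii) the supremum of the ranges of the distributions attaining it is $R(\omega)$, whether or not they are required to be absolutely continuous.*

Table 1 gives examples, which are justified in Section 3. In its last two rows $\omega_j\sim j$, so the first-order asymptotics of the weights do not settle the question.

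| $\omega_j$ | $R(\omega)$ | Mallows limit |
|---|---|---|
| $\pi j$ (Cramér–von Mises) | $1$ | √ |
| $\{j(j+1)\}^{1/2}$ (Anderson–Darling) | $\pi$ | √ |
| $2\pi\lceil j/2\rceil$ (Watson) | repeated frequencies | × |
| $j^\theta$, $1/2<\theta<1$ | $\infty$ | √ |
| $j^\theta$, $\theta>1$ | $0$ | × |
| the square-free integers | $6/\pi$ | √ |
| $\mathbb N_\theta$, $\theta>1/2$ | $\pi$ | √ |
| $\mathbb N_\theta$, $0<\theta\le1/2$ | $0$ | × |

Table 1: Here $\mathbb N_\theta$ consists of the positive integers outside the blocks $J_k=(2^k,2^k(1+k^{-\theta}))$, $k\ge2$.

### 2.1 Arbitrary populations: reduction to a string

A *string* is a positive Borel measure $m$ on $(0,1)$ satisfying the trace class condition $\int p(1-p)\,m(dp)<\infty$. Let $m'$ be the density of its absolutely continuous part and let $Q$ be a primitive of $\sqrt{m'}$. Put $a=Q(0+)$, $b=Q(1-)$ and

$$L(m)=b-a,\qquad F(x)=|\{Q\le x\}|,\qquad \zeta(m)=|\{m'=0\}|,$$

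where $|\cdot|$ is Lebesgue measure on $(0,1)$. We call $L(m)\in[0,\infty]$ the *length* of $m$. The distribution $F$ has quantile function $Q$ and range $L(m)$, and $\zeta(m)$ is the mass of its singular part.

We use the following facts from Eckhardt (2014, Section 2, Proposition 3.3, Theorem 4.1 and Corollary 4.2). Derivatives in $p$ are taken to be left-continuous.

**(S1):** For $z\in\mathbb C$, the equation $-\phi''=z\phi\,m$ has a unique solution $\phi(z,p)$ with $\phi/p\to1$ and $\phi'\to1$ as $p\to0$. It is entire in $z$, $\phi/p$ is bounded in $p$, and $\phi$ is the sum of the Neumann series for

$$\phi(z,p)=p-z\int(p-t)_+\,\phi(z,t)\,m(dt).\tag{2.2}$$

Likewise there is a solution $\psi$ with $\psi/(1-p)\to1$ and $\psi'\to-1$ as $p\to1$.

**(S2):** The Wronskian $W=\psi\phi'-\psi'\phi$ equals $\prod_j(1-z/\omega_j^2)$. The *frequencies* $\omega_j$ are positive and distinct, and $\sum\omega_j^{-2}=\int p(1-p)\,dm$. The functions $e_j=\phi(\omega_j^2,\cdot)/\gamma_j$ form an orthonormal basis of $L_2(m)$, where

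$$\gamma_j^2=|W'(\omega_j^2)|\,\kappa_j,\qquad\kappa_j=|\phi'(\omega_j^2,1-)|.$$

They are eigenfunctions of the kernel $p\wedge q-pq$, with eigenvalues $\omega_j^{-2}$.

**(S3):** Every frequency sequence, together with arbitrary positive numbers $\gamma_j$, comes from exactly one string. This string has finite mass near $0$ if $\sum\omega_j^{-4}\gamma_j^{-2}<\infty$.

**(S4):** If $m_n$ and $m$ have the same frequencies and $\kappa_j(m_n)\to\kappa_j(m)$ for each $j$, then $m_n\to m$ vaguely.

Since $\phi'(z,p)=1-z\int_{(0,p)}\phi\,dm$, dominated convergence gives

$$(1-p)\phi'(z,p)\to0\quad\text{and hence}\quad\phi(z,p)\to W(z)\qquad\text{as }p\to1.\tag{2.3}$$

The next result is a distributional form of the criterion of Bobkov and Ledoux (2019). It is proved in the Appendix.

**Proposition 2.** *Let $F$ have finite variance and put $Q=F^{-1}$. The sequence $nd_2^2(\hat F_n,F)$ is tight if and only if $Q$ is locally absolutely continuous on $(0,1)$ and $m=(Q')^2dp$ is a string. It then converges in distribution to $\sum Z_j^2/\omega_j^2$, where the $\omega_j$ are the frequencies of $m$. Every absolutely continuous string arises in this way.*

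To treat atoms and massless intervals alike, we parametrise strings. A *chart* for $m$ is a pair $(P,M)$ of non-decreasing, locally absolutely continuous functions on a bounded open interval $\Xi$, such that $P(\Xi)=(0,1)$ and $m$ is the image of $dM$ under $P$. One is obtained by running along the graph of a primitive of $m$, with its jumps filled in. Dots denote derivatives in $\xi\in\Xi$.

The set $P(\{\dot P=0\})$ is null, so the part of $dM$ on $\{\dot P=0\}$ has singular image. By change of variables, the rest has absolutely continuous image, and $\dot M=m'(P)\dot P$ a.e. on $\{\dot P>0\}$. Thus $m$ is absolutely continuous if and only if $\dot M=0$ a.e. on $\{\dot P=0\}$, and

$$d(Q\circ P)=(\dot P\dot M)^{1/2}d\xi,\qquad1-\zeta(m)=\int_{\{\dot M>0\}}dP.\tag{2.4}$$

In a chart, the equation in (S1) is equivalent to the ordinary differential system

$$dv=u\,dP,\qquad du=-zv\,dM.\tag{2.5}$$

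The solution $(v_z,u_z)$ corresponding to $\phi(z,\cdot)$ has $v_z=\phi(z,P)$, and $u_z$ lies between the one-sided derivatives of $\phi(z,\cdot)$ at $P$.

For $s>0$, put $\phi_s=\phi(-s^2,\cdot)$ and $E_s=\phi_s\phi_s'$. Then $\phi_s$ is positive and convex, and $E_s$ is increasing. We need a version of Krein's formula for the exponential type, whose proof is also in the Appendix.

**Lemma 3.** *Let $0<p<q<1$, $I=[p,q]$, $\ell=Q(q)-Q(p)$ and $\delta>0$. The following hold, with constants $C$ independent of $s\geq 1$ and $w\in\mathbb C$.*

*(i) $2\ell=\inf_g\{\int_Ig\,dm+\int_Ig(t)^{-1}dt\}$, the infimum being over positive $g\in C^1(I)$.*

*(ii) $\phi_s(p)^2\le E_s(p)\le Cs^2\phi_s(p)^2$.*

*(iii) $e^{2s\ell}\le E_s(q)/E_s(p)\le Ce^{2s(\ell+\delta)}$.*

*(iv) If $m$ has finite mass near $0$, then $|\phi(w^2,q)|\le Ce^{(Q(q)-a+\delta)|w|}$.*

### 2.2 Strings of positive length: the gap condition

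The connection between the length of a string and approximation by exponentials is due to Krein; see Dym and McKean (1976, Chapter 6). We prove the form that we need. The second step uses an argument of de Branges (1963).

**Proposition 4.** *For every frequency sequence $\omega$, the supremum of $L(m)$ over all strings with these frequencies is $R(\omega)$.*

*Proof.* For $p\le q$ let $G_s(p,q)=G_s(q,p)=\phi_s(p)\psi(-s^2,q)/W(-s^2)$ be the Green function, so that $G_0(p,q)=p(1-q)$. The resolvent identity and Parseval's formula give

$$G_0(p,q)-G_s(p,q)=s^2\int G_0(p,t)G_s(t,q)\,m(dt)=\sum_j\frac{e_j(p)e_j(q)}{\omega_j^2}\,\frac{s^2}{\omega_j^2+s^2}.\tag{2.6}$$

Taking $p=q$ and using $G_s\ge0$, we obtain

$$G_s(p,p)\le1,\qquad\sum_je_j(p)^2/\omega_j^2\le1.\tag{2.7}$$

1. *Every such string has $L(m)\le R(\omega)$.*

Take $p<q$ with $\ell=Q(q)-Q(p)>0$, and put $c_j=e_j(p)e_j(q)/\omega_j^2$. This sequence is summable by (2.7). By (2.6), the bounded even function $k(t)=p(1-q)-\sum c_j\cos\omega_jt$ has Laplace transform

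$$\frac{G_s(p,q)}s=\frac{G_s(q,q)\,\phi_s(p)}{s\,\phi_s(q)}=O(e^{-s\ell})\qquad(s\to\infty),$$

where we used Lemma 3(ii) and (iii). Hence $\int_0^\ell e^{s(\ell-t)}k(t)\,dt$, an entire function of $s$ of exponential type, is bounded on the positive axis. It is also bounded on the left half-plane, so by the Phragmén–Lindelöf principle it is constant. Letting $s\to-\infty$ shows that it is zero. Therefore $k=0$ on $[-\ell,\ell]$, and in particular $(c_j)\neq0$.

Taking second differences, $\sum c_j(1-\cos\omega_j\delta)\cos\omega_jt=0$ for $|t|\le\ell-\delta$. For small $\delta>0$ these coefficients are not all zero, so $R(\omega)\ge\ell$. Now let $p\to0$ and $q\to1$.

2. *If (2.1) holds with $T>0$, then some such string has $L(m)\ge T$.*

By (S3) there is a string with $\gamma_j^{-2}=\omega_j^2(|c_j|+2^{-j})$, and it has finite mass near $0$. Suppose that $L(m)<T'<T$. Fix $p$ and let $\Gamma(w)=\phi(w^2,p)$, so that $|\Gamma(w)|\le Ce^{T'|w|}$ by Lemma 3(iv).

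Put $\sigma=\sum c_j(\delta_{\omega_j}+\delta_{-\omega_j})$. By (2.7), $\sum|c_j|\Gamma(\omega_j)^2\le1$, so $\Gamma\in L_1(|\sigma|)$. The function

$$H(w)=\int\frac{\Gamma(w)-\Gamma(t)}{w-t}\,\sigma(dt)$$

is entire and of exponential type, as one sees by treating $|w-t|<1$ and $|w-t|\ge1$ separately. Since the Fourier transform of $\sigma$ vanishes on $[-T,T]$,

$$\Big|\int\frac{\sigma(dt)}{w-t}\Big|\le\|\sigma\|\,\frac{e^{-T|\operatorname{Im}w|}}{|\operatorname{Im}w|}.$$

Thus $H\to0$ along every ray on which $T|\sin\arg w|>T'$. Four such rays cut the plane into sectors of opening less than $\pi$, so $H\equiv0$ by Phragmén–Lindelöf. Letting $s\to\infty$ in $isH(is)=0$ gives $\int\Gamma\,d\sigma=0$.

This says that $\sum c_j\gamma_je_j(p)=0$ for every $p$. The series also converges in $L_2(m)$, because $\sum c_j^2\gamma_j^2\le\sum|c_j|/\omega_j^2$. Hence all $c_j$ vanish, a contradiction. □

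### 2.3 An isospectral transformation: singular mass slows it down

The string just constructed may have a singular part. To remove it we use Darboux's transformation (Crum, 1955). Versions of it appear among Krein's rules for strings (Dym and McKean, 1976, Section 6.9) and as a Bäcklund transformation for the Camassa–Holm equation (Rasin and Schiff, 2017). For our purposes its important properties are the two inequalities in (ii) and (iii) below.

**Lemma 5.** *For every string $m\ne0$ and every $y>0$ there is a string $\tilde m=T_ym$ with the following properties, where tildes mark quantities belonging to $\tilde m$.*

*(i) It has the same frequencies as $m$, and $\tilde\kappa_j=\kappa_j/(1+\omega_j^2/y^2)$.*

*(ii) The primitive $\tilde Q$ can be chosen so that $\tilde a=a$, $\tilde b=b$, $\tilde Q\ge Q$ and*

$$\int_0^1(\tilde Q-Q)\,dp\le\frac{1-\min\{\zeta(m),\zeta(\tilde m)\}}{y}.$$

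*(iii) With this choice, for all $x\in(a,b)$ outside a countable set and all $0<s<y$,*

$$\tilde E_s(\tilde F(x))\le(1+s/y)^{-2}E_s(F(x)).$$

*(iv) If $\zeta(m)=0$, then $\tilde m$ is absolutely continuous.*

*Proof.* 1. *Construction.*

Take a chart and put $r=v_{-y^2}/u_{-y^2}>0$. By (S1) and (2.3), $P/r\to1$ at the left end of $\Xi$, and $(1-P)/r\to0$ at the right end. By (2.5), $dr=dP-y^2r^2dM$. Define

$$\tilde P=P-r,\qquad\tilde M=M-\frac1{y^2r},$$

so that

$$d\tilde P=(yr)^2\,dM,\qquad d\tilde M=(yr)^{-2}\,dP.\tag{2.8}$$

Then $\tilde P<1$, and $\tilde P$ increases from $0$ to a limit $p^*\in(0,1]$.

Two adjustments turn $(\tilde P,\tilde M)$ into a chart. First, delete the initial interval, if any, on which $\tilde P=0$. On this interval $dM=0$, $v_z=r=P$ and $u_z=1$. Second, if $p^*<1$, then $r$ has a positive limit at the right end, so $\tilde M$ has a finite limit. In that case append an interval on which $\tilde M$ is constant and $\tilde P$ rises linearly to $1$. Let $\tilde m$ be the image of $d\tilde M$ under $\tilde P$.

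For $c\in\{0,1\}$, direct calculation on $\Xi$ gives

$$(P-c)\,dM-(\tilde P-c)\,d\tilde M=y^{-2}\,d\{(P-c)/r\}.$$

Using $c=0$ at the left end and $c=1$ at the right end, we see that $\int p(1-p)\,d\tilde m<\infty$. So $\tilde m$ is a string.

2. *Proof of (i).*

For $z\ne-y^2$ put

$$\tilde v=v_z-ru_z,\qquad\tilde u=u_z+\frac{z\,v_z}{y^2r}.\tag{2.9}$$

Differentiation gives

$$d\tilde v=(y^2r^2u_z+zrv_z)\,dM=\tilde u\,d\tilde P,\qquad d\tilde u=z(yr)^{-2}(ru_z-v_z)\,dP=-z\tilde v\,d\tilde M.$$

Continue this solution over the appended interval, where $\tilde u$ and $\tilde v+(1-\tilde P)\tilde u$ stay constant. At the left end of the new chart, $\tilde v\to0$ and $\tilde u\to1+z/y^2$. Hence $(\tilde v,\tilde u)$ represents $(1+z/y^2)\tilde\phi(z,\cdot)$.

On $\Xi$ we have

$$\tilde v+(1-\tilde P)\tilde u=(1+z/y^2)v_z+(1-P)\tilde u,$$

and the last term tends to zero at the right end. By (2.3), $\tilde W=W$. If $z=\omega_j^2$, then $\phi$ is a multiple of $\psi$, so $v_z=O(1-P)$ and $\tilde u-u_z\to0$ at the right end. This gives the formula for $\tilde\kappa_j$.

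3. *Proof of (ii).*

Put $X=Q\circ P$. By (2.4) and (2.8), we may choose $\tilde Q$ so that $\tilde Q\circ\tilde P=X$ on the common part of the two charts. The deleted and appended intervals contribute no length, so $\tilde a=a$ and $\tilde b=b$.

For all but countably many $x\in(a,b)$ there is exactly one $\xi$ with $X(\xi)=x$. For these, $F(x)=P(\xi)$ and $\tilde F(x)=P(\xi)-r(\xi)$. Thus $\tilde Q\ge Q$, and

$$\int_0^1(\tilde Q-Q)\,dp=\int_a^b(F-\tilde F)\,dx=\int_\Xi r\,dX=\frac1y\int_\Xi(\dot P\dot{\tilde P})^{1/2}d\xi.$$

The last integrand vanishes unless both $\dot M>0$ and $\dot{\tilde M}>0$. By Cauchy–Schwarz and (2.4), its integral is at most $\{1-\zeta(m)\}^{1/2}\{1-\zeta(\tilde m)\}^{1/2}$.

4. *Proof of (iii) and (iv).*

Take $x$ and $\xi$ as in step 3. Neither $P$ nor $\tilde P$ repeats its value at $\xi$, so these values are not atoms of the respective strings. For $z=-s^2$, (2.9) gives

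$$\tilde v\tilde u=\Big(1+\frac{s^2}{y^2}\Big)v_zu_z-ru_z^2-\frac{s^2v_z^2}{y^2r}\le\Big(1-\frac sy\Big)^2v_zu_z.$$

Dividing by $(1-s^2/y^2)^2$ proves (iii).

If $\zeta(m)=0$, then $\dot P=0$ a.e. on $\{\dot M=0\}$. By (2.8), $\dot{\tilde M}=0$ a.e. on $\{\dot{\tilde P}=0\}$, which proves (iv). □

### 2.4 Iterating the transformation: no singular part required

**Theorem 6.** *For every string of length $L\in(0,\infty]$, there are uncountably many strings with the same frequencies and the same length which are absolutely continuous with almost everywhere positive density.*

Fix such a string. Its $L_2$ space is infinite-dimensional, so its frequencies form a frequency sequence $\omega$. Let $\mathcal X$ be the non-empty set of strings with frequencies $\omega$ and length $L$. For compact intervals $I\subset(0,1)$ with rational endpoints, put $\ell_I(m)=\int_I\sqrt{m'}$. Give $\mathcal X$ the topology in which convergence means convergence of every $\log\kappa_j$ and every $\ell_I$. By Lemma 5, each $T_y$ maps $\mathcal X$ into itself. Finally, put

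$$\eta(m)=\int p(1-p)\,dm-\int p(1-p)\,m'(p)\,dp,$$

which vanishes exactly when $m$ is absolutely continuous. The proof rests on two lemmas.

**Lemma 7.** *The space $\mathcal X$ is completely metrisable, and $\zeta$ and $\eta$ are upper semicontinuous on it.*

*Proof.* By (S2) and (S3), the strings with frequencies $\omega$ are parametrised by $(\log\kappa_j)\in\mathbb R^{\mathbb N}$. By (S4) and Lemma 3(i), each $\ell_I$ is an upper semicontinuous function of this parameter. The graph of $(\ell_I)_I$ is the intersection of the closed sets $\{t_I\le\ell_I\}$ and the open sets $\{\ell_I<t_I+1/n\}$, so it is a $G_\delta$ in a countable product of lines. The condition $\sup_It_I=L$ also defines a $G_\delta$. Hence $\mathcal X$ is completely metrisable.

Let $m_n\to m$ in $\mathcal X$. Given $I$ and $\delta>0$, choose $g$ as in Lemma 3(i) with $\int_Ig\,dm+\int_Ig^{-1}\le2\ell_I(m)+\delta$. We have

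$$\int_Ig\big(\sqrt{m_n'}-g^{-1}\big)^2\le\int_Ig\,dm_n+\int_Ig^{-1}-2\ell_I(m_n).$$

The right-hand side has upper limit at most $\delta$, and the same bound holds with $m$ in place of $m_n$. By Cauchy–Schwarz,

$$\limsup_n\int_I\big|\sqrt{m_n'}-\sqrt{m'}\big|\le2\{\delta(2\ell_I(m)+\delta)\}^{1/2}.$$

Therefore $m_n'\to m'$ in measure. By Fatou's lemma, $|\{m'>0\}|$ and $\int p(1-p)m'\,dp$ are lower semicontinuous. Since $\int p(1-p)\,dm=\sum\omega_j^{-2}$ is constant on $\mathcal X$, the result follows. □

**Lemma 8.** *If $U\subset\mathcal X$ is open and $m\in U$, then $\inf_U\zeta\le\zeta(m)/2$.*

*Proof.* For $\epsilon>0$ and $K\in\mathbb N$, let $y=K/\epsilon$ and $m_{K,k}=T_y^km$ for $0\le k\le K$. Choose primitives $Q_{K,k}$ successively as in Lemma 5(ii). A single index $K$ will refer to the final string $m_{K,K}$. Summing the inequalities of that lemma gives

$$\int_0^1(Q_K-Q)\,dp\le\epsilon\Big\{1-\min_{0\le k\le K}\zeta(m_{K,k})\Big\}.\tag{2.10}$$

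1. *The iterates stay in $U$.*

We have $Q_{K,k}\geq Q$ and $\int(Q_{K,k}-Q)\le\epsilon$. By monotonicity, for $0<p<p+h<1$,

$$0\le Q_{K,k}(p)-Q(p)\le Q(p+h)-Q(p)+\epsilon/h.$$

So $\ell_I(m_{K,k})\to\ell_I(m)$ as $\epsilon\to0$, uniformly in $K$ and $k$. Also

$$\kappa_j(m_{K,k})/\kappa_j(m)=(1+\omega_j^2\epsilon^2/K^2)^{-k}\to1$$

as $K\to\infty$, uniformly in $k\le K$. Hence, for every sufficiently small $\epsilon$, all the $m_{K,k}$ lie in $U$ once $K$ is large. Fix such an $\epsilon$.

By (S4), $m_{K,K}\to m$ vaguely. When $z=-s^2$, each term of the Neumann series for (2.2) is a multiple integral of a non-negative continuous function. Consequently

$$\phi_s(p)\le\liminf_{K\to\infty}\phi_{K,s}(p).\tag{2.11}$$

2. *The quantiles move at full speed.*

We claim that

$$\liminf_{K\to\infty}Q_K(p)\ge Q(p)+\epsilon\qquad\text{whenever }Q(p)+\epsilon<b.\tag{2.12}$$

If not, there is an $x\in(Q(p),Q(p)+\epsilon)$ with $Q_K(p)<x$ for infinitely many $K$. We may choose $x$ outside the exceptional sets of Lemma 5(iii) for all $K$ and $k$. Put $q=F(x)$, so that $p<q<1$ and $Q(q)=x$.

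Fix $s\ge1$. For these $K$ we have $F_K(x)\ge p$. Once $K>s\epsilon$, Lemmas 3(ii) and 5(iii) give

$$\phi_{K,s}(p)^2\le E_{K,s}(p)\le E_{K,s}(F_K(x))\le(1+s\epsilon/K)^{-2K}E_s(q).$$

Let $K\to\infty$ and apply (2.11), followed by Lemma 3(ii) and (iii). For every $\delta>0$ we obtain

$$\phi_s(p)^2\le e^{-2s\epsilon}E_s(q)\le Cs^2e^{2s\{x-Q(p)+\delta-\epsilon\}}\phi_s(p)^2,$$

with $C$ independent of $s$. For small $\delta$ the expression in braces is negative, and $s\to\infty$ gives a contradiction. This proves (2.12).

3. *Conclusion of the proof.*

By (2.12) and Fatou's lemma, the left-hand side of (2.10) has lower limit at least $\epsilon|\{Q<b-\epsilon\}|$. Hence $\inf_U\zeta\le|\{Q\ge b-\epsilon\}|$. Letting $\epsilon\to0$ gives $\inf_U\zeta\le|\{Q=b\}|$, where the set is empty if $b=\infty$.

The reflection $p\mapsto1-p$ replaces $\kappa_j$ by $1/\kappa_j$, permutes the $\ell_I$ and preserves $\zeta$. It is therefore a homeomorphism of $\mathcal X$, and applying the last bound to the reflected string gives $\inf_U\zeta\le|\{Q=a\}|$.

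Since $L>0$, the sets $\{Q=a\}$ and $\{Q=b\}$ are disjoint. As $m'=0$ a.e. on both, one of them has measure at most $\zeta(m)/2$. □

*Proof of Theorem 6.* By Lemma 8, $\inf_U\zeta=0$ for every non-empty open set $U$. By Lemma 7, the sets $\{\zeta<1/n\}$ are therefore open and dense, and $\{\zeta=0\}$ is a dense $G_\delta$ by Baire's theorem.

The estimates in step 1 above show that $T_ym\to m$ in $\mathcal X$ as $y\to\infty$. By Lemma 5(iv), every point of $\{\zeta=0\}$ is thus a limit of points of $\{\eta=0\}$. So $\{\eta=0\}$ is also a dense $G_\delta$, and hence so is $\{\zeta=\eta=0\}$. Finally, $T_ym\ne m$ by Lemma 5(i), so $\mathcal X$ has no isolated points and every dense $G_\delta$ in it is uncountable. □

*Proof of Theorem 1.* The law of $\sum Z_j^2/\omega_j^2$ determines the $\omega_j$ with their multiplicities, since its Laplace transform is $\prod(1+2t/\omega_j^2)^{-1/2}$.

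Suppose $F$ attains a law. By Proposition 2, the law has this form, where $\omega$ is the frequency sequence of a non-zero absolutely continuous string. The length of that string is the range of $F$. It is positive, and is at most $R(\omega)$ by Proposition 4.

Conversely, let $0<T<R(\omega)$. Proposition 4 gives a string with frequencies $\omega$ and length at least $T$. Theorem 6 gives uncountably many of the same length with $\zeta=\eta=0$. Their distributions $F$ are absolutely continuous, have range at least $T$, and attain the law by Proposition 2. Translates have the same string, so no two of them are translates. □

## 3 Application to goodness-of-fit tests

Put $\Lambda=\{\pm\omega_j\}$. A family of disjoint intervals $I_n$ is *long* if $\sum|I_n|^2/\{1+\operatorname{dist}(0,I_n)^2\}=\infty$. The *interior Beurling–Malliavin density* $D_*(\Lambda)$ is the infimum of those $d$ for which some long family satisfies $\#(\Lambda\cap I_n)<d|I_n|$ for all $n$.

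**Corollary 9.** *Let $\omega$ be a frequency sequence and let $\mathcal L$ be the law of $\sum Z_j^2/\omega_j^2$.*

*(i) If $\mathcal L$ is a Mallows limit, then $D_*(\Lambda)>0$. In particular, $\omega_j=O(j)$ and $\sum_j(\omega_{j+1}/\omega_j-1)^2<\infty$.*

*(ii) Suppose $\inf_j(\omega_{j+1}-\omega_j)>0$. Then $R(\omega)=\pi D_*(\Lambda)$, so $\mathcal L$ is a Mallows limit if and only if $D_*(\Lambda)>0$.*

*(iii) Let $\hat G_n$ be the empirical distribution function of a uniform sample on $(0,1)$. Then $\mathcal L$ is the limit law of $n\int_0^1\{\hat G_n(p)-p\}^2w(p)\,dp$ for some weight function $w\ge0$ with $0<\int p(1-p)w\,dp<\infty$ if and only if $R(\omega)>0$.*

*Proof.* Let $G(\Lambda)$ be the supremum of the lengths of intervals on which the Fourier transform of a non-zero finite complex measure on $\Lambda$ can vanish. Clearly $G(\Lambda)\ge2R(\omega)$. For the reverse inequality, multiply such a measure by an exponential to centre the interval. The transforms of its even and odd parts then both vanish there. If the even part is zero, multiply the odd part by $\sin\delta t$ for small $\delta$, which shortens the interval by at most $2\delta$. Taking a real or imaginary part yields (2.1).

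Theorem B of Mitkovski and Poltoratski (2010) states that $G(\Lambda)\le2\pi D_*(\Lambda)$, with equality for separated sequences. This gives (ii) and the first claim in (i). If $\omega_j/j$ is unbounded, a subsequence of the intervals $(\omega_j/2,\omega_j)$ shows that $D_*=0$. If the series in (i) diverges, the intervals $(\omega_j,\omega_{j+1})$ show the same.

For (iii), the central limit theorem in $L_2(w\,dp)$ gives the limit $\int B^2w\,dp$. By (S2) and Proposition 2, these laws are exactly the Mallows limits. □

For sequences that are not separated, Poltoratski (2012) computes $G(\Lambda)$ from a density condition together with an energy condition, so Theorem 1 has an explicit form in that case too. We now verify Table 1.

1. Suppose $\omega$ is separated and $\#\{j:\omega_j\le x\}=dx+O(x^\beta)$ with $0\le\beta<1$. An interval $I$ on which $\Lambda$ has density below $d-\delta$ satisfies $|I|\le C\{1+\operatorname{dist}(0,I)\}^\beta$, and no family of such intervals is long. Dyadic intervals show that $D_*\le d$, so $R(\omega)=\pi d$. This covers the first two rows, and also the square-free integers, for which $d=6/\pi^2$ and $\beta=1/2$. In particular, no population with the Cramér–von Mises limit has larger range than the uniform distribution on $(0,1)$.

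2. For $1/2<\theta<1$, the sequence $j^\theta$ has a separated subsequence as in the first example for every $d>0$, so $R=\infty$. For $\theta>1$ it violates $\omega_j=O(j)$. Watson's law has repeated frequencies.

3. For $\theta\le1/2$, the blocks $J_k$ form a long family that misses $\mathbb N_\theta$. Now let $\theta>1/2$, and consider disjoint intervals in $(0,\infty)$ on which $\mathbb N_\theta$ has density below $d<1$. Those of bounded length contribute a finite amount to the sum defining a long family. Each sufficiently long one has a fixed proportion covered by blocks. If it is also far from the origin, it can therefore meet only one block $J_k$, and $|I|\le C|I\cap J_k|$. These intervals contribute at most $C\sum k^{-2\theta}<\infty$. Hence $D_*=1$.

Smooth densities do not suffice for Theorem 1. This follows from a classical Prüfer angle estimate, proved in the Appendix for completeness.

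**Proposition 10.** *If $F$ attains the law of $\sum Z_j^2/\omega_j^2$, where $\omega$ is a frequency sequence, and has a positive $C^1$ density on some compact interval of length $\ell>0$, then $\limsup_j(\omega_{j+1}-\omega_j)\le\pi/\ell$.*

Thus the law built from $\mathbb N_\theta$ with $\theta>1/2$ is attained by uncountably many densities, none of which is positive and continuously differentiable on any interval.

## 4 Concluding remarks

By Theorem 1, a Mallows limit never identifies the population, even up to translation and reflection. Among symmetric populations it does so up to translation, since symmetry forces $\kappa_j=1$ for all $j$ and (S3) applies.

We have treated only the uncentred statistic under a simple null hypothesis. In the second regime of Samworth and Johnson (2005), the limits are centred series for which $\sum\omega_j^{-2}$ may diverge, so the corresponding measures need not be strings in our sense. Estimating location or scale also changes the spectral problem. We do not characterise the limits in either of those settings.

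## A Appendix

*Proof of Proposition 2.* Write $\hat F_n^{-1}=Q\circ\hat G_n^{-1}$, where $\hat G_n$ is a uniform empirical distribution function. We may work on a probability space on which $n^{1/2}\{\hat G_n^{-1}(p)-p\}$ and $n^{1/2}\{p-\hat G_n(p)\}$ both converge uniformly to $B(p)$, almost surely. Put $D_nQ=n^{1/2}(Q\circ\hat G_n^{-1}-Q)$, so that $nd_2^2(\hat F_n,F)=\|D_nQ\|_2^2$.

Almost surely, for every continuous $g$ with compact support in $(0,1)$,

$$\int_0^1g\,D_nQ\,dp=\int_0^1\Big\{n^{1/2}\int_{\hat G_n(t)}^tg(p)\,dp\Big\}\,dQ(t)\to\int_0^1gB\,dQ.$$

Tightness implies that $\liminf\|D_nQ\|_2<\infty$ almost surely, and then the measure $B\,dQ$ has a density in $L_2(0,1)$. So $|B|$ almost surely integrates to zero against the singular part of $dQ$, which vanishes by Fubini's theorem. Moreover $BQ'$ is a Gaussian element of $L_2(0,1)$, so $\int p(1-p)(Q')^2dp=\mathbb E\|BQ'\|_2^2<\infty$.

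Conversely, Theorem 5.1 of Bobkov and Ledoux (2019), written in terms of a non-decreasing, locally absolutely continuous $Q$, gives

$$\mathbb E\|D_nQ\|_2^2\le2\int_0^1p(1-p)Q'(p)^2\,dp.$$

Splitting $Q'$ into positive and negative parts extends this to non-monotone $Q$, with constant $4$. If $Q'$ is continuous with compact support, then $D_nQ\to BQ'$ uniformly. Such derivatives are dense in $L_2(p(1-p)\,dp)$ and $D_n$ is linear. Hence in general $D_nQ\to BQ'$ in $L_2(0,1)$, in probability. By (S2), $\int B^2\,dm$ has the stated law.

Finally, if $m$ is any absolutely continuous string, then its distribution $F$ has variance

$$\iint(p\wedge q-pq)\,Q'(p)Q'(q)\,dp\,dq\le\frac12\int p(1-p)Q'(p)^2\,dp<\infty.\qquad\square$$

*Proof of Lemma 3.* (i) One inequality follows from $gm'+g^{-1}\ge2\sqrt{m'}$. For the other, let $g$ be $(m')^{-1/2}$ truncated to $[1/n,n]$, and reset it to $1/n$ on a null set carrying the singular part of $m$. The two integrals then sum to at most $2\ell+2\{1+m(I)\}/n$. Approximate $g$ in $L_1(m+dp)$ by smooth functions with the same bounds, and let $n\to\infty$. The argument also applies to $I=[0,q]$ when $m$ has finite mass near $0$.

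(ii) Convexity gives $\phi_s'(p)\ge\phi_s(p)/p\ge1$ and $\phi_s(t)\le t\phi_s(p)/p$ for $t\le p$. Hence

$$\phi_s(p)\le\phi_s'(p)=1+s^2\int_{(0,p)}\phi_s\,dm\le\frac{\phi_s(p)}p\Big(1+s^2\int_{(0,p)}t\,m(dt)\Big).$$

(iii) and (iv) For $z=-s^2$, (2.4) and (2.5) give

$$d\log(vu)=\frac uv\,dP+s^2\frac vu\,dM\ge2s\,d(Q\circ P),$$

which is the lower bound in (iii). For $z=w^2$, take $g$ within $\delta$ of the infimum in (i) and put $N=|wv|^2/g(P)+g(P)|u|^2$. Since $2|wvu|\le N$, (2.5) gives

$$|dN|\le N\big[\,|w|\{g(P)^{-1}dP+g(P)\,dM\}+|d\log g(P)|\,\big].$$

By Gronwall's inequality, $N$ grows across $I$ by a factor of at most $Ce^{(2\ell+\delta)|w|}$. For $w=is$ we have $2sE_s(q)\le N$ at $q$ and, by (ii), $N\le Cs^4E_s(p)$ at $p$. This gives the upper bound in (iii). Taking $I=[0,q]$, where $N$ starts from $g(0)$, gives (iv). □

*Proof of Proposition 10.* Let $f$ be the density on the interval $[x_1,x_2]$. For $w>0$ define continuous angles $\alpha(x,w)=\arg(f\phi'+iw\phi)$ and $\beta(x,w)=\arg(f\psi'+iw\psi)$, where $\phi$, $\psi$ and their $p$-derivatives are evaluated at $(w^2,F(x))$. Then $w$ is a frequency exactly when $\alpha(x_2,w)-\beta(x_2,w)\in\pi\mathbb Z$.

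Green's identity shows that $\partial\alpha/\partial w$ is a positive multiple of $\int_0^{F(x)}\{(\phi')^2dp+w^2\phi^2dm\}$. So $\alpha$ increases in $w$, and similarly $\beta$ decreases. On $[x_1,x_2]$ we have $dp=f\,dx$ and $dm=dx/f$, whence

$$\frac{\partial\alpha}{\partial x}=w-\frac{f'}{2f}\sin2\alpha.$$

In particular $w\sin2\alpha=-\frac12\,\partial_x\cos2\alpha+O(1)$. Integration by parts shows that $\int_{x_1}^{x_2}g\sin2\alpha\,dx\to0$ as $w\to\infty$ for $g\in C^1$, and hence for continuous $g$. Therefore

$$\alpha(x_2,w)-\beta(x_2,w)=\{\alpha(x_1,w)-\beta(x_2,w)\}+w\ell+o(1).$$

The term in braces increases with $w$. So, for any $\delta>0$, the left-hand side passes through a multiple of $\pi$ on every sufficiently distant interval of length $\pi/\ell+\delta$. □
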